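# Optimal Checkpoint Overlap for Black-Box Iterations under Rare Failures: Time vs. Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of non-blocking checkpointing take as an input the fraction $\omega$ of a checkpoint that overlaps with computation. This paper determines how much overlap can be achieved, and what it costs in energy. The application iterates black-box updates on a graph of $n$ cells. The platform has $m$ spare words of memory, writes $b$ words per step, and loses all volatile memory at each failure. The results are first-order ones, for rare failures, and the lower bounds are for long executions and long words.

For every connected graph, we characterize the optimal time and energy overheads among all protocols that execute the steps in order, whatever encoding they use. On large meshes we obtain explicit formulas and a sharp bandwidth threshold. Above it, checkpoints need not stall the application at all, even with no spare memory. The price is extra I/O, which diverges at the threshold. Far below the threshold, and on expanders with $b=o(n/\log n)$, plain buffering ($\omega=m/n$) is asymptotically optimal among all protocols, including those that reorder or repeat computations.

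## 1 Introduction

Long parallel executions survive failures by saving their state to stable storage. Young [1] and Daly [2] showed how often to do so when the objective is time, and Meneses, Sarood and Kalé [3] considered energy. Aupy, Benoit, Hérault, Robert and Dongarra [4] treated both objectives for non-blocking checkpoints. In their model, a checkpoint occupies the I/O system for a time $C$ and delays the application by $(1-\omega)C$. Both $C$ and $\omega$ are given, and only the period is optimized.

However, $C$ and $\omega$ depend on the protocol. The application overwrites the data being saved, so overlap has to be paid for. One way is to keep a copy in spare memory [5]. Another is to save different parts of the state at different times, and to log what flows between them. Variants of this second idea appear in staggered checkpointing [6, 7] and in sparse checkpointing for model training [8]. Logging costs I/O, which is the most power-hungry activity in the scenarios of [4].

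Which pairs $(C,\omega)$ are possible? Can coding or recomputation remove the need for a second copy of the state? The works above design or evaluate particular protocols, and we know of no earlier lower bound that answers these questions. We study them for black-box iterative applications under rare, global failures, in the limit of long executions and long words. The contributions are the following.

- For every connected dependency graph, we find the optimal overhead of protocols that execute the steps in order and store arbitrary functions of the data (Theorem 1). It is a Young/Daly formula whose checkpoint cost is the value of a search problem on the graph. This covers time, energy, and every weighted sum of the two.
- We prove a lower bound for protocols that may also reorder and repeat computations (Theorem 2). At low bandwidth, on meshes and expanders, it shows that none of them asymptotically improves on $\omega=m/n$.
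- We solve the search problem on large meshes of any fixed dimension $d\ge2$ (Theorem 3). This gives the bandwidth threshold for full overlap and the optimal trade-off between stall time and I/O volume.

Two tools come from other fields. Lemma 1 adapts the compression argument that extracts a pebbling from a random-oracle computation [9, 10, 11]. Without buffer or stalls, our search problem is the zero-visibility search game of Bernshteyn and Lee [12]. They, and earlier Berger et al. [13] for a related game, used isoperimetry to bound the number of searchers on grids.

## 2 Model

We describe the application and the protocols first, and then their cost.

### 2.1 Checkpointing

**Application.** Let $G$ be a connected graph on a set $V$ of $n\ge2$ cells, with diameter $\delta$, and let $\Delta=\delta+1$. For $B\subseteq V$, let $N[B]$ consist of $B$ and its neighbors, and let $\partial B=N[B]\setminus B$. Each cell holds a word of $w$ bits. From a known state $x_0$, the application performs $W$ steps
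$$x_t(v)=F_{t,v}\big(x_{t-1}|_{N[v]}\big).$$
The *kernel* $F$ is a black box: a protocol can only call $F_{t,v}$ on inputs of its choice. We call $(t,v)$ an *entry* of *level* $t$. The execution ends when all of $x_W$ has been obtained from calls on the true inputs.

**Platform.** Time is divided into unit slots. In a slot, a protocol makes at most $n$ calls and appends at most $b\ge1$ words to stable storage. These words are determined at the start of the slot. A slot is *active* if it contains a call, and *idle* otherwise. Between slots, the protocol keeps $n+m$ words of volatile memory. At the end of each slot, independently with probability $1/\mu$, a failure erases this memory.

Everything else is free: reading stable storage, scratch space within a slot, random bits, and computation other than kernel calls. The protocol also has a free *record* that gives, for each past slot, the pairs $(t,v)$ called, the number of words written, and whether a failure occurred. Memory and storage may hold arbitrary functions of the data.

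**In-order protocols.** A checkpointing library does not reschedule the application. An *in-order* protocol divides its memory into an array of $n$ words and a buffer of $m$ words, and has two modes.

- In normal mode, the array holds $x_t$, where $t$ is the last step executed. Each slot is idle or executes step $t+1$.
- After a failure, the protocol *replays* until the array holds $x_t$ again. It calls only levels up to $t$, and the inputs of all calls in a slot are fixed at the start of that slot. We list these simultaneous calls by decreasing level.

### 2.2 Energy

We use the powers of [4]. A slot that writes $y$ words costs $P_{\rm Static}+P_{\rm I/O}\,y/b$, plus $P_{\rm Cal}$ if it is active. We assume $P_{\rm Static}>0$, and we write
$$P=P_{\rm Static}+P_{\rm Cal},\qquad K=n/b .$$
Execution time is the special case $P_{\rm Static}=1$, $P_{\rm Cal}=P_{\rm I/O}=0$. Adding a multiple of time to energy only increases $P_{\rm Static}$. One analysis therefore covers all weighted sums.

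Let $H_{\rm in}(\mu)$ be the least value of $\mathbb E[\text{cost}]/W-P$ that an in-order protocol can guarantee for all kernels. Let $H_{\rm all}(\mu)\le H_{\rm in}(\mu)$ be the same quantity for all protocols. Both are taken as lower limits, first as $w\to\infty$ and then as $W\to\infty$. Our upper bounds hold for every $w$.

Constants in $O(1/\mu)$ may depend on $G$, $b$, $m$ and the powers. Charging a fixed downtime and the reading of a checkpoint at each failure would change our upper bounds by $O(1/\mu)$ only.

## 3 Optimal checkpointing protocol

Section 3.1 describes a family of protocols, and Section 3.2 develops two tools for lower bounds. We apply them to in-order protocols in Section 3.3 and to all protocols in Section 3.4.

### 3.1 Sweeps

A *sweep* consists of sets $S_0,\dots,S_h\subseteq V$ and integers $z_0,\dots,z_h\ge0$ with two properties. First, the sets
$$B_{-1}=V,\qquad B_t=N[B_{t-1}]\setminus S_t$$
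end with $B_h=\emptyset$. Second,
$$\sum_{t=i}^j|S_t|\le m+b\sum_{t=i}^j(1+z_t)\qquad(0\le i\le j\le h).\tag{1}$$
Its *stall* is $\sigma=\sum z_t$ and its *volume* is $Y=\sum|S_t|$. In the notation of [4], $C=Y/b$ and $(1-\omega)C=\sigma$. Define
$$\kappa=\min_{\text{sweeps}}\big(P_{\rm Static}\,\sigma+P_{\rm I/O}\,Y/b\big).$$

To perform a sweep from level $s$, save $x_{s+t}$ on $S_t$, and insert $z_t$ idle slots before step $s+t+1$. Words still unwritten when the array changes wait in the buffer. The backlog obeys $q_t=(q_{t-1}+|S_t|-b(1+z_t))_+$, so (1) keeps it at most $m$. The sweep is therefore completely stored after $h'=h+1+\lceil m/b\rceil$ steps.

A cell outside $B_t$ is in $S_t$, or has its whole closed neighborhood outside $B_{t-1}$. By induction, replay rebuilds $x_{s+t}$ outside $B_t$, and finally all of $x_{s+h}$.

The usual buffered checkpoint is the *flat* sweep, with $h=0$ and $S_0=V$. It has $Y=n$ and $\sigma\le(n-m)_+/b$.

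Now start an optimal sweep every $T\ge h'$ steps, where $T=O(\sqrt\mu)$. After a failure, replay from the last complete sweep, refilling the buffer on the way. Between the completions of two consecutive sweeps:

- the failure-free cost is $PT+\kappa$;
- the first failure occurs in the $k$-th slot with probability at most $1/\mu$, and then adds at most $k+O(1)$ replay slots;
- the expected number of further failures is $O(T^2/\mu^2)$, and each adds $O(T)$ slots.

The expected overhead per step is at most $\kappa/T+PT/(2\mu)+O(1/\mu)$. With $T=\max\{h',\lceil\sqrt{2\kappa\mu/P}\,\rceil\}$, we obtain
$$H_{\rm in}(\mu)\le\sqrt{2P\kappa/\mu}+O(1/\mu).\tag{2}$$

### 3.2 What a protocol must store

For the lower bounds, all values of the kernel are independent uniform words. Equivalently, draw $x_1,\dots,x_W$ uniformly, draw an independent random kernel $F'$, and let $F$ agree with $F'$ except on the true inputs.

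A call to $F_{t,v}$ on the true input is *correct*. It *uses* the entries $(t-1,u)$ for $u\in N[v]$, and it *produces* $(t,v)$. A production is *new* the first time and a *repeat* afterwards. Time $\tau$ means the end of slot $\tau$. We define:

- the *frontier* $f(\tau)$, the highest level produced by time $\tau$, with $f(0)=0$;
- $Z_\tau$, the set of entries of positive level that are used in slots $\tau+1,\dots,W^2$ before being produced in those slots;
- $Z_\tau[i,j]$, the number of entries of $Z_\tau$ with level in $[i,j]$;
- $Y_\tau(i)$, the number of words written by time $\tau$ in slots that began with frontier at least $i$;
- $M_\tau$, which is $0$ if $\tau=0$ or a failure occurs at time $\tau$, and $n+m$ otherwise.

**Lemma 1.** *Fix $W$. With probability tending to $1$ as $w\to\infty$, uniformly over protocols,*
$$Z_\tau[i,W]\le M_\tau+Y_\tau(i)\qquad\text{for all }0\le\tau\le W^2,\ 1\le i\le W.$$

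*Proof.* Fix $\tau$ and $i$. Condition on the random bits, the failures, $F'$, and the levels below $i$. Let $k=Z_\tau[i,W]$. We describe $(x_i,\dots,x_W)$ in three parts:

1. the record up to time $\tau$, the first time (if any) up to $\tau$ at which the frontier is at least $i$, the names of the $k$ entries, and the index of the first call after $\tau$ that uses each of them;
2. the $M_\tau$ words of memory at time $\tau$, and the $Y_\tau(i)$ written words;
3. the values of all other entries of level at least $i$.

Until the frontier reaches $i$, every call can be answered from the conditioned data. Hence we can compute all words written by time $\tau$ that are not in part 2. We then know the full state at time $\tau$, and we simulate the protocol from there.

Consider a call whose true input involves one of the $k$ entries that is still unknown. It is correct exactly when part 1 marks it as the first use of that entry, and in that case its input reveals the entry. The correctness of any other call can be checked directly. Incorrect calls are answered by $F'$. The answer to a correct call is known, because each of the $k$ entries is used before it is produced. The simulation thus recovers all $k$ entries.

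Part 1 has at most $A$ possible values, where $A$ does not depend on $w$, and it determines the lengths of parts 2 and 3. If $k>M_\tau+Y_\tau(i)$, these two parts together are at least one word shorter than $(x_i,\dots,x_W)$. This has probability at most $A2^{-w}$. A union bound over $\tau$ and $i$ finishes the proof. ∎

Call an execution *good* if it ends by time $W^2$ and satisfies the inequalities of Lemma 1. Then $Z_0=\emptyset$, so no entry is used before it is first produced. It follows that all entries of level at most $f(\tau)-\delta$ have been produced by time $\tau$. Hence, while the frontier advances by $a$,
$$n(a-\delta)\le\#\{\text{new productions}\}\le n(a+\delta).\tag{3}$$
In particular, one slot advances the frontier by at most $\Delta$.

For a set of slots, define
$$\text{waste}=\#\text{slots}-\frac{\#\text{new}}n,\qquad \text{overhead}=\text{cost}-P\,\frac{\#\text{new}}n .$$
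Since a slot has at most $n$ calls,
$$\begin{gathered}\text{waste}\ge\#\text{idle}+\#\text{repeats}/n,\qquad \text{overhead}\ge P\cdot\#\text{repeats}/n,\\ \text{overhead}\ge P_{\rm Static}\cdot\text{waste}+P_{\rm I/O}\cdot\#\text{words written}/b .\end{gathered}\tag{4}$$

A *run* is a sequence of consecutive slots in which the last slot is active and is the only one to end with a failure. If the frontier goes from $s$ to $f$ during the run, its *advance* is $a=f-s$. Its *recovery* consists of the following slots, until the frontier first reaches at least $f+\Delta$. The next lemma turns a statement about runs into a Young/Daly bound.

**Lemma 2.** *Let $\kappa_0,\gamma,c\ge0$ be independent of $\mu$, $W$ and $w$. Suppose that, in good executions of a class of protocols, every run with overhead below $\kappa_0$ and $f\le W-\Delta$ has a recovery with overhead at least $\gamma a-c$. Then the optimal overhead per step of this class is at least $\sqrt{2\gamma\kappa_0/\mu}-O(1/\mu)$.*

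*Proof.* We may assume that $\mu$ is large and that the expected cost is at most $(P+1)W$. The expected duration is then $O(W)$. So the expected number of failures is $O(W/\mu)$, and for large $w$ the execution is good with probability $1-O(1/W)$. Overheads are nonnegative, so we may also assume $\gamma\kappa_0>0$.

Cut the execution into blocks, until the frontier reaches $W-2\Delta$. The *main part* of a block ends as soon as its overhead reaches $\kappa_0$, a failure occurs, or the frontier reaches $W-2\Delta$. A slot of the main part is *exposed* if it is active and the overhead of the block, including that slot, is below $\kappa_0$. If an exposed slot ends with a failure, we append the recovery to the block.

For an exposed slot $\tau$, let $a_\tau$ be the advance of its block up to time $\tau$. Let $\Psi$ be the sum of $a_\tau$ over the exposed slots that end with a failure. Then $\Psi\le W$. A failure is independent of everything before it, so
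$$\mathbb E\Psi=\frac1\mu\,\mathbb E\sum_{\tau\text{ exposed}}a_\tau .$$
In a good execution with $J$ blocks,
$$\text{cost}-PW\ge\kappa_0(J-1)+\gamma\Psi-(\kappa_0+c)\cdot\#\text{failures}.$$
Taking expectations gives
$$\mathbb E[\text{cost}]-PW\ge\mathbb E\Big[\mathbf 1_{\rm good}\sum_{\text{blocks}}\Big(\kappa_0+\frac\gamma\mu\sum_{\tau\text{ exposed}}a_\tau\Big)\Big]-O(W/\mu+1).$$

Consider a block of a good execution with total advance $\ell$, and put $u=\ell-2\Delta-\delta$. Its main part advances by at least $\ell-2\Delta$, so by (3) it has at least $u$ active slots. All of them, except possibly the last, are exposed. By (3) again, the one followed by $k$ others has $a_\tau\ge u-k$. Therefore
$$\sum a_\tau\ge\tfrac12(\ell-3\Delta)_+^2\ge\tfrac12(\ell^2-6\Delta\ell).$$
The block contributes at least
$$\kappa_0+\frac{\gamma\ell^2}{2\mu}-\frac{3\gamma\Delta\ell}{\mu}\ \ge\ \ell\Big(\sqrt{2\gamma\kappa_0/\mu}-\frac{3\gamma\Delta}\mu\Big).$$
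The advances sum to at least $W-2\Delta$, which proves the lemma. ∎

### 3.3 In-order protocols

We can now show that no encoding or adaptive rule improves on periodic sweeps to first order.

**Theorem 1.** *For every connected graph $G$, all $b$ and $m$, and all powers, as $\mu\to\infty$,*
$$H_{\rm in}(\mu)=\sqrt{2P\kappa/\mu}+O(1/\mu).$$

*Proof.* By (2), it suffices to verify the hypothesis of Lemma 2 with $\kappa_0=\kappa$, $\gamma=P$ and $c=0$.

Take a run with overhead below $\kappa$ that ends at time $\tau$ and advances from $s$ to $f>s$. From step $s+1$ until time $\tau$, the protocol is in normal mode, and the last slot executes step $f$. For $s<t\le f$, let $S_t=\{v:(t,v)\in Z_\tau\}$, and let $z_t$ be the number of idle slots of the run with frontier $t$. We check (1) for $s<i\le j\le f$.

- If $j\ge f-1$, Lemma 1 at time $\tau$ gives $\sum_{t=i}^j|S_t|\le Y_\tau(i)\le b\sum_{t=i}^{f-1}(1+z_t)$.
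- If $j\le f-2$, let $\tau'$ be the end of step $j+1$. Between $\tau'$ and $\tau$, only levels at least $j+2$ are produced, and all $n$ entries of level $j+1$ are used. So $Z_{\tau'}$ contains those $n$ entries, as well as the entries given by $S_i,\dots,S_j$. Lemma 1 at time $\tau'$ gives
$$n+\sum_{t=i}^j|S_t|\le n+m+b\sum_{t=i}^j(1+z_t).$$

Moreover, $\sum_t|S_t|\le Y_\tau(s+1)$, which is at most the number of words written in the run. Put $B_s=V$ and $B_t=N[B_{t-1}]\setminus S_t$. If $B_f$ were empty, (4) would give a sweep of cost below $\kappa$. Hence $B_f\ne\emptyset$, and there are cells $v_{s+1},\dots,v_f$ with $v_t\notin S_t$ and $v_{t-1}\in N[v_t]$.

The recovery executes step $f+1$, which uses $(f,v_f)$. This entry is not in $Z_\tau$, so it was produced earlier in the recovery. That call used $(f-1,v_{f-1})$, which was produced earlier still, and so on down to level $s+1$. These $f-s$ calls lie in distinct replay slots, because the calls of a slot are listed by decreasing level. Each of these slots is active and produces nothing new. The overhead of the recovery is thus at least $P(f-s)$. ∎

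In particular, the optimal in-order time overhead is $O(1/\mu)$ if a sweep without stall exists, and $\Theta(1/\sqrt\mu)$ otherwise. For $m=0$, sweeps without stall are exactly the winning strategies with $b$ inspections per turn in [12]. The critical bandwidth is then the *inspection number* of $G$, which is at most its pathwidth plus one [12, Proposition 4.3].

### 3.4 Unrestricted protocols

A general protocol can let some regions run ahead of others, or recompute old entries in order to write them later. We show that this gains almost nothing when bandwidth is low.

Fix $0<\varepsilon<1/2$. Call a set of cells *small* if its size is at most $\varepsilon n$, *large* if its size is at least $(1-\varepsilon)n$, and *medium* otherwise.

**Theorem 2.** *Suppose that $\beta\ge b$ and that $|\partial B|\ge\beta$ for every medium set $B$. Let*
$$\sigma_0=\Big((1-3\varepsilon)K-\frac mb-6\Delta-\sqrt{8K\Delta/\varepsilon}\Big)_+,$$
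$$\kappa_0=P_{\rm Static}\,\sigma_0+(1-\varepsilon)P_{\rm I/O}K,\qquad\gamma=(1-\varepsilon)(1-b/\beta)P.$$
*Then $H_{\rm all}(\mu)\ge\sqrt{2\gamma\kappa_0/\mu}-O(1/\mu)$.*

*Proof.* We verify the hypothesis of Lemma 2. Let $Q_\ell(\tau_1,\tau_2)$ be the set of cells whose entry of level $\ell$ is produced between times $\tau_1$ and $\tau_2$. The entries of level $\ell\ge1$ on $N[Q_{\ell+1}]\setminus Q_\ell$ belong to $Z_{\tau_1}$. Summing over levels gives, for $1\le i<j$,
$$Z_{\tau_1}[i,j-1]\ge|Q_j|-|Q_i|+\sum_{\ell=i+1}^j|\partial Q_\ell|.\tag{5}$$

Take a run with overhead below $\kappa_0$ that ends at time $\tau$ and advances from $s$ to $f=s+a$, with $a>0$. By (4), its waste is at most the constant $U=\kappa_0/P_{\rm Static}$. Let its recovery end at time $\tau^*$, and put $R_\ell=Q_\ell(\tau,\tau^*)$. Note that $R_{f+1}=V$.

Call a level *quiet* if it has no repeat during the run. At most $nU$ levels are not quiet.

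**Claim.** *No quiet level $i_0\in(s,f-\delta]$ has $R_{i_0}$ small.*

We first deduce the theorem from the claim. By (3), the run has at most $a+\delta+U$ slots. By (5) and Lemma 1 at time $\tau$, at most $(b/\beta)(a+\delta+U)$ levels in $[s+2,f]$ have $R_\ell$ medium. So $R_\ell$ is large for at least $(1-b/\beta)a-O(1)$ levels in $(s,f-\delta]$. All productions at these levels during the recovery are repeats. By (4), the recovery has overhead at least $\gamma a-O(1)$, as required.

To prove the claim, suppose that such a level $i_0$ exists. By (5) and Lemma 1,
$$(1-\varepsilon)n\le Z_\tau[i_0,f]\le Y_\tau(i_0).$$
The run therefore writes at least $(1-\varepsilon)n$ words. By (4), its waste is below $\sigma_0$, and in particular $\sigma_0>0$. We will find a time at which the protocol needs almost a full recent state and almost a full older state, and lacks the room for both.

*Step 1: times at which a recent state is needed.* For $i_0\le j\le f+1$, let $\theta_j$ be the first time $\theta<\tau$ such that
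$$f(\theta)\ge j+\delta\qquad\text{and}\qquad Z_\theta[j+1,W]\ge(1-\varepsilon)n.$$
If there is no such time, let $\theta_j=\tau$. The times $\theta_j$ lie in the run and are nondecreasing in $j$. In both cases, Lemma 1 gives, for $1\le i\le j$,
$$Z_{\theta_j}[i,j]\le m+\varepsilon n+Y_{\theta_j}(i).\tag{6}$$

*Step 2: these times come early.* Let $t_1$ be the first time with frontier at least $j+\delta$, and let $t_{k+1}$ be the first time with frontier at least $f(t_k)+\Delta$. Suppose that exactly $r$ of these times are at most $\theta_j$. Since a slot advances the frontier by at most $\Delta$, we have $f(\theta_j)\le j+2r\Delta+\delta$.

Let $k<r$. By the definition of $\theta_j$, we have $Z_{t_k}[j+1,W]<(1-\varepsilon)n$. Also $Q_{f(t_k)+1}(t_k,t_{k+1})=V$. By (5), $|Q_\ell(t_k,t_{k+1})|>\varepsilon n$ for all $j<\ell\le f(t_k)$. At least $(k-1)\Delta$ of these levels are at most $f(t_k)-\delta$, and their productions are repeats.

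Summing over $k$, the waste of the run is at least $\varepsilon\Delta(r-1)(r-2)/2$ when $r\ge2$. Since the waste is below $\sigma_0\le K$, we get $r\le2+\sqrt{2K/(\varepsilon\Delta)}$. Hence
$$f(\theta_j)\le j+5\Delta+\sqrt{8K\Delta/\varepsilon}.\tag{7}$$

*Step 3: an older state is needed too.* Let $j\ge i_0$ be the least level for which $Q_j(\theta_j,\tau^*)$ is large. It exists, because $j=f+1$ qualifies. Write $Q_\ell=Q_\ell(\theta_j,\tau^*)$.

Level $i_0$ is quiet and is fully produced by time $\theta_j$. So $Q_{i_0}=R_{i_0}$ is small, and $j>i_0$. For $i_0\le\ell<j$, the set $Q_\ell$ is contained in $Q_\ell(\theta_\ell,\tau^*)$, so it is not large. Let $i$ be the last level below $j$ with $Q_i$ small. All levels strictly between $i$ and $j$ are medium, and (5) gives
$$Z_{\theta_j}[i,j]\ge(1-2\varepsilon)n+b(j-i-1).$$
On the other hand, (3) and the bound on the waste give
$$Y_{\theta_j}(i)<b\,\big(f(\theta_j)-i+\delta+\sigma_0\big).$$
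Substituting both bounds in (6), and using (7), yields
$$(1-3\varepsilon)K-m/b<6\Delta+\sqrt{8K\Delta/\varepsilon}+\sigma_0 .$$
This contradicts the definition of $\sigma_0$ and proves the claim. ∎

**Corollary.** *Consider a sequence of instances with $m/n\to\nu<1$ and $\delta=o(K)$. Suppose that, for each fixed $\varepsilon$, one can take $\beta$ with $b=o(\beta)$. Then the lower and upper limits of $\sqrt\mu\,H_{\rm all}(\mu)$ as $\mu\to\infty$ both equal*
$$(1+o(1))\sqrt{2PK\big((1-\nu)P_{\rm Static}+P_{\rm I/O}\big)} .$$

*Proof.* The flat sweep gives the upper bound. For the lower bound, apply Theorem 2 along the sequence and then let $\varepsilon\to0$. ∎

Under these conditions, the protocol of [4] with $C=n/b$ and $\omega=m/n$ is asymptotically optimal among all protocols. The conditions on the graph hold for bounded-degree expanders when $b=o(n/\log n)$. By (8) below, they also hold for $d$-dimensional meshes of side $L$ when $b=o(L^{d-1})$.

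## 4 Stencil applications

We now compute $\kappa$ for nearest-neighbor stencils, and then evaluate the result with the powers of [4].

### 4.1 Stall time and I/O volume

Fix $d\ge2$, and let $G$ be the mesh $\{0,\dots,L-1\}^d$. We let $L\to\infty$ with
$$b/L^{d-1}\to\xi\in(0,\infty),\qquad m/n\to\nu\in[0,1).$$
Let $\Phi$ be the distribution function of a sum of $d$ independent uniform variables on $[0,1]$. Define $\varphi$ on $[0,1]$ by $\varphi(\Phi(u))=\Phi'(u)$. It is continuous, symmetric about $1/2$, and strictly increasing on $[0,1/2]$, with $\varphi(0)=0$.

Order the cells by increasing coordinate sum. Break ties in favor of the larger coordinate at the first position where two cells differ. Bollobás and Leader [14] proved that, among all sets of $k$ cells, the initial segment of this order minimizes $|\partial B|$. The minimum $I(k)$ satisfies, uniformly in $k$,
$$I(k)=L^{d-1}\big(\varphi(k/n)+o(1)\big).\tag{8}$$

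Indeed, a nonempty initial segment consists of the layers of sum below some $r$ and a part $A$ of layer $r$. Its boundary is the rest of layer $r$, together with the neighbors of $A$ in layer $r+1$. These neighbors coincide with the translate $A+e_1$, except on a bounded number of slices with fixed first coordinate. Each such slice of a layer has at most $L^{d-2}$ cells. So $I(k)$ is within $O(L^{d-2})$ of the size of layer $r$. That size is $L^{d-1}(\Phi'(r/L)+o(1))$, while $k/n=\Phi(r/L)+o(1)$.

Put $p_0=(1-\nu)/2$, and define the price
$$\pi(p)=\begin{cases}\min\Big\{P_{\rm Static},\ P_{\rm I/O}\dfrac{\varphi(p)}{\xi-\varphi(p)}\Big\}&\text{if }\varphi(p)<\xi,\\[2mm] P_{\rm Static}&\text{otherwise.}\end{cases}$$
When a fraction $p$ of the cells remains to be saved, $\pi(p)$ is the cheaper of two options: stalling, or logging the boundary at every step. The buffer absorbs the most expensive fraction $\nu$ of the cells.

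**Theorem 3.** *In the limit above,*
$$\frac\kappa K\longrightarrow P_{\rm I/O}+2\int_0^{p_0}\pi(p)\,dp.\tag{9}$$
*The threshold for sweeps without stall is $\xi^*=\varphi(p_0)$:*

- *If $\xi>\xi^*$, such sweeps exist for all large $L$, and their least volume is*
$$\Big(1+2\int_0^{p_0}\frac{\varphi(p)}{\xi-\varphi(p)}\,dp+o(1)\Big)\,n.\tag{10}$$
- *If $\xi<\xi^*$, the least stall is $(1-\nu-2q+o(1))K$, where $q<p_0$ solves $\varphi(q)=\xi$.*

*Proof. Lower bound.* Fix $\eta>0$ and let $g=(\varphi-\eta)_+/\xi$. By (8), for large $L$ every set satisfies $|\partial B|\ge b\,g(|B|/n)$. Define $\pi_\eta$ like $\pi$, with $(\varphi-\eta)_+$ in place of $\varphi$. Then
$$\pi_\eta\cdot(1-g)_+\le P_{\rm I/O}\,g.\tag{11}$$

Take any sweep and put $\rho_t=|B_t|/n$. We have
$$|S_t|\ge|B_{t-1}|-|B_t|+b\,g(\rho_{t-1}),\tag{12}$$
and hence $Y/b\ge K+\sum_tg(\rho_t)$.

For $0<y<P_{\rm Static}$, the set $J_y=\{p:\pi_\eta(p)>y\}$ is an interval symmetric about $1/2$ that contains neither $0$ nor $1$. Suppose it is nonempty. Let $j$ be the first index with $\rho_j$ to the left of $J_y$. Let $i-1$ be the last index before $j$ with $\rho_{i-1}$ to the right of $J_y$. Then $\rho_t\in J_y$ for $i\le t<j$. Summing (12) from $i$ to $j$ and applying (1) gives
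$$n|J_y|+b\sum_{t=i}^{j-1}g(\rho_t)\le m+b(j-i+1)+b\sigma .$$
Consequently, whether or not $J_y$ is empty,
$$K\big(|J_y|-m/n\big)_+-1\le\sigma+\sum_{t:\ \pi_\eta(\rho_t)>y}\big(1-g(\rho_t)\big)_+ .$$
Integrate over $0<y<P_{\rm Static}$ and use (11):
$$K\int_0^{P_{\rm Static}}\big(|J_y|-m/n\big)_+dy-P_{\rm Static}\le P_{\rm Static}\,\sigma+P_{\rm I/O}\,(Y/b-K).$$
By symmetry of $J_y$, the integral tends to $2\int_0^{p_0}\pi_\eta$. As $\eta\to0$, $\pi_\eta$ increases to $\pi$ almost everywhere. This gives the lower bound in (9).

*Upper bound.* Fix $q\in[0,1/2]$ with $\varphi(q)<\xi$. We take every $B_t$ to be an initial segment, and we set $S_t=N[B_{t-1}]\setminus B_t$. Let $k=|B_{t-1}|$.

- If $k/n\notin(q,1-q)$, choose $|B_t|=(k+I(k)-b)_+$ and $z_t=0$. Then $|S_t|\le b$. By (8), $b-I(k)=\Omega(b)$, so the sets shrink.
- Otherwise, choose $|B_t|=\lfloor qn\rfloor$ and $z_t=\lceil(|S_t|-m)_+/b\rceil$. This happens at most once, and $|S_t|\le(1-2q)n+O(b)$.

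Condition (1) holds, and $Y=n+\sum_tI(|B_t|)$. A step of the first kind, other than the last, removes $b-I(k)$ cells and writes $I(k)$ extra words. By (8), the extra words form a Riemann sum. Therefore
$$\frac\sigma K\le(1-\nu-2q)_++o(1),\qquad \frac Yn\to1+2\int_0^q\frac{\varphi(p)}{\xi-\varphi(p)}\,dp.\tag{13}$$
Letting $q$ increase to $\sup\{p\le p_0:\pi(p)<P_{\rm Static}\}$ proves (9).

*Threshold.* Suppose $\xi>\xi^*$. If $\nu=0$, take $q=1/2$, so that no step of the second kind occurs. If $\nu>0$, take $q$ slightly above $p_0$, so that this step has $|S_t|\le m$ for large $L$. In both cases $\sigma=0$, and (13) gives the upper bound in (10). The matching lower bound is (9) with $P_{\rm I/O}=1$ and $P_{\rm Static}$ large.

If $\xi<\xi^*$, apply (9) with $P_{\rm Static}=1$ and $P_{\rm I/O}=0$. ∎

Since $\varphi$ is Lipschitz near $p_0$, the integral in (10) diverges as $\xi$ decreases to $\xi^*$. Just above the threshold, hiding a checkpoint completely is possible, but it multiplies its I/O energy by an arbitrarily large factor.

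### 4.2 A numerical scenario

Take $d=2$ and $m=0$. Then $\varphi(p)=\sqrt{2p}$ on $[0,1/2]$ and $\xi^*=1$. This agrees with the inspection number $L+1$ of the square grid [12, Theorem 3.3]. For $\xi<1$, the least stall is asymptotically $(1-\xi^2)K$. For $\xi>1$, the least volume without stall satisfies
$$\frac Yn\to2\xi\Big(\xi\ln\frac\xi{\xi-1}-1\Big).$$

The scenario of [4] has $P_{\rm Static}=P_{\rm Cal}=10$ and $P_{\rm I/O}=100$. The energy-optimal sweep then overlaps only where $\varphi(p)\le\xi/11$. The table evaluates the limiting formulas. Its last column divides the energy overhead of the best sweep without stall by that of the energy-optimal sweep, each at its own best period for energy.

| $\xi$ | $Y/n$ without stall | $\sigma/K$ at the energy optimum | Ratio of energy overheads |
|---|---|---|---|
| 1.1 | 3.60 | 0.99 | 1.81 |
| 2 | 1.55 | 0.97 | 1.19 |
| 4 | 1.21 | 0.87 | 1.05 |

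In all three cases, the time-optimal checkpoint is fully overlapped, while the energy-optimal one is mostly blocking.

## 5 Conclusion

For black-box iterations executed in order, the achievable overlap is determined by the dependency graph, the bandwidth and the spare memory. Periodic sweeps are optimal to first order for time and for energy. On large meshes, stalls disappear at a sharp bandwidth threshold, at an explicit cost in I/O. Far below that threshold, only spare memory buys a significant overlap, even for protocols that reorder or repeat computations. Time and energy thus disagree about how to take a checkpoint, in addition to how often.

The results have three main limits. The lower bounds use long words and an incompressible kernel, so they do not exclude gains from algebraic structure or lossy compression. Failures are global, and the limit $\mu\to\infty$ is taken for each fixed instance. Finally, when $b$ is of order $L^{d-1}$, the exact formula is proved for in-order protocols only. Whether reordering improves it remains open.
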